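\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\bL}{\mathbf L}
\newcommand{\La}{\mathcal L}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\Large The Worst Case of ESPIRA: Sharp Bounds for the Greedy Index Selection with Knots off the Unit Circle}
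\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
ESPIRA recovers an exponential sum with $M$ terms from $2N$ samples by means of Loewner matrices whose index sets are selected by the AAA algorithm. We determine how much stability this greedy selection guarantees. We assume that $M\ge2$ is fixed and known, that the knots lie off the unit circle, and that knots and amplitudes range over a compact set. With $J$ support points, where $J=M+1$ for ESPIRA-I and $J=M$ for ESPIRA-II, the worst index set amplifies small noise by a factor of order $N^{J-1/2}$. We prove that the greedy selection lowers this to ${\mathcal O}(N^{\lceil J/2\rceil-1/2})$, and that this exponent is sharp for every $M$. For this purpose we construct uniformly well-conditioned sums, depending on $N$ and with knots on both sides of the circle, for which AAA selects the indices $0,N,1,N+1,2,N+2,\ldots$ without any ties. The amplification factor of ESPRIT stays bounded on the same sums. For odd $M$ we also show that the worst-case noise tolerance of ESPIRA-I is of order $N^{-(M+1)/2}$.\\[1ex]
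\textbf{Keywords:} sparse exponential sums, ESPIRA, AAA algorithm, Loewner matrices, greedy selection, worst-case stability.\\
\textbf{AMS classification:} 41A20, 65D15, 65F35, 94A12.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{f}
f(t)=\sum_{i=1}^M\gamma_i\,z_i^t
\end{equation}
be an exponential sum with nonzero coefficients $\gamma_i$ and distinct nonzero knots $z_i\in\C$. We want to compute the knots from the perturbed samples $f(k)+e_k$, $k=0,\ldots,2N-1$.

ESPRIT \cite{RK} and the matrix pencil method \cite{HS} solve this problem with Hankel matrices of the samples. The ESPIRA algorithms of Derevianko, Plonka and Petz \cite{DPP} work with the discrete Fourier transform instead. Put $x_\ell\coloneqq\ee^{\pi\ii\ell/N}$. If $z_i^{2N}\ne1$ for all $i$, then summing a geometric series gives
\begin{equation}\label{g}
\sum_{k=0}^{2N-1}f(k)\,x_\ell^{-k-1}=g(x_\ell),\qquad g(x)\coloneqq\sum_{i=1}^M\frac{a_i}{x-z_i},\qquad a_i\coloneqq\gamma_i(1-z_i^{2N}).
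\end{equation}
Thus the knots are the poles of a rational function sampled at roots of unity. ESPIRA lets the AAA algorithm \cite{NST} select $J$ of these roots as support points and computes the knots from a Loewner matrix with $J$ columns. Here $J=M+1$ for ESPIRA-I and $J=M$ for ESPIRA-II.

For exact data every choice of support points gives the correct knots, so the purpose of the greedy selection is stability. Its good performance is well documented in \cite{DPP,DPR,NST}, but it is pointed out in \cite[Section 3.5]{DPP} that the evidence is numerical. For \emph{given} interpolation points, the sensitivity of Loewner pencils has been studied by Embree and Ionita \cite{EI}, Drma\v c and Peherstorfer \cite{DP}, and Zhang, Gosea and Antoulas \cite{ZGA}. The last of these papers relates it to the conditioning of Cauchy matrices and is the closest to our Section 2. Shao and Nakatsukasa \cite{SN} prove backward stability of barycentric rootfinding under a separation assumption involving the support points. Denisov and Yattselev \cite{DY} prove convergence of AAA approximants to Nevanlinna--Pick functions on an interval for arbitrary support points. These results leave open which points the greedy rule actually produces. We therefore ask:
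\begin{itemize}
\item Does the greedy selection guarantee more than an arbitrary selection?
\item Can it cluster many support points, although the recovery problem is well-conditioned?
\item Can ESPIRA have a worst-case error bound comparable to that of ESPRIT?
\end{itemize}

We answer these questions for knots off the unit circle, which is the case for which \cite{DPP} recommends ESPIRA-I. The number $M\ge2$ is fixed and known, the parameters $(z_i,a_i)$ range over a compact set, and $N\to\infty$. We measure stability by the factor by which small noise $\be=(e_k)$, taken in the Euclidean norm, is amplified in the knots. The following orders are obtained.
\begin{center}
\begin{tabular}{|l|c|}
\hline
method & amplification factor\\ \hline
ESPRIT & ${\mathcal O}(1)$\\
ESPIRA, prescribed well-separated support points & $N^{1/2}$\\
ESPIRA, greedy selection, worst case & $N^{\lceil J/2\rceil-1/2}$\\
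ESPIRA, worst prescribed support points & $N^{J-1/2}$\\ \hline
\end{tabular}
\end{center}
The third line is our main result. The greedy rule removes about half of the worst possible exponent, and it does not remove more. In our example the parameters converge as $N\to\infty$, and yet AAA places all its support points in two clusters of adjacent grid points. The example plays a role similar to that of Wilkinson's matrix for partial pivoting \cite{Wi}: it is carefully tuned, and it marks the limit of what can be proved about a rule that works well in practice. We know of no earlier bound or example of this kind for the AAA selection.

\textbf{Outline of the paper.}
In Section 2 we express the stability of ESPIRA through one geometric quantity of the support set. Section 3 bounds this quantity for the greedy selection. The worst-case example is constructed in Section 4. In Section 5 we deduce that the bounds are sharp and determine the noise tolerance of ESPIRA-I for odd $M$.

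All algorithms are considered in exact arithmetic. The unit circle is denoted by $\T$. For a vector, or for the coefficient vector of a polynomial, $\|\cdot\|$ is the Euclidean norm. Submersions and analytic maps are meant in the real sense.

\section{ESPIRA with Prescribed Support Points}

\subsection{Setting}

Let $\Theta\subset\C^{2M}$ be the set of all $\theta=(z_i,a_i)_{i=1}^M$ with distinct $z_i$, $|z_i|\notin\{0,1\}$ and $a_i\ne0$. For each $N$, a parameter $\theta$ determines $f$ through (\ref{g}). The number $|a_i|$ is comparable to the largest sample of the $i$-th term, so it is the natural amplitude for decaying and for growing terms.

We fix a compact set $\mathcal K\subset\Theta$. The positive constants $c,C$ depend only on $M$ and $\mathcal K$, the notation $A\asymp B$ means $cB\le A\le CB$, and $N$ is always sufficiently large in terms of $M$ and $\mathcal K$.

The transform in (\ref{g}) turns the perturbed samples into a function $y=g+\eta$ on the grid $X\coloneqq\{x_0,\ldots,x_{2N-1}\}$, where $\sum_{x\in X}|\eta(x)|^2=2N\|\be\|^2$. For $S\subset X$ with $j\le M+1$ elements and $\Gamma\coloneqq X\setminus S$ we put
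\[
\bL_S(y)\coloneqq\Big(\frac{y(x)-y(s)}{x-s}\Big)_{x\in\Gamma,\,s\in S},\qquad
\|h\|_\Gamma^2\coloneqq\frac1{2N}\sum_{x\in\Gamma}|h(x)|^2 .
\]
Norms and singular values of Loewner matrices refer to $\|\cdot\|_\Gamma$. With $\Pi_S(x)\coloneqq\prod_{s\in S}(x-s)$, we identify a weight vector $\bw\in\C^j$ with a polynomial $d$ of degree less than $j$ by
\begin{equation}\label{q}
q(x)=\sum_{s\in S}\frac{w_s}{x-s}=\frac{d(x)}{\Pi_S(x)},\qquad w_s=\frac{d(s)}{\Pi_S'(s)} .
\end{equation}

The AAA algorithm, in the form of \cite[Algorithm 4]{DPP}, starts with $S_1=\{s_1\}$, where $s_1$ maximizes $|y|$. Given $S=S_j$, it computes a unit vector $\bw$ that minimizes $\|\bL_S(y)\bw\|_\Gamma$. It then obtains $S_{j+1}$ by adding a point of $\Gamma$ that maximizes the error of the barycentric approximant $r$, which is
\begin{equation}\label{error}
|y(x)-r(x)|=\frac{|(\bL_S(y)\bw)(x)\,\Pi_S(x)|}{|d(x)|}.
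\end{equation}
Ties may be broken arbitrarily, and a point with $d(x)=0$ may be assigned any error.

Since $M$ is known, we fix the number of steps, as in \cite[Section 5.2]{DPP}. ESPIRA-I uses $S=S_{M+1}$ and returns the zeros of $d$. ESPIRA-II uses $S=S_M$ and returns the eigenvalues of the pencil
\begin{equation}\label{pencil}
\mathbf U^*\big(\bL_S(xy)-z\,\bL_S(y)\big),
\end{equation}
where $\mathbf U$ consists of the $M$ leading left singular vectors of $(\bL_S(y),\bL_S(xy))$.\footnote{In step 4 of \cite[Algorithm 6]{DPP}, this is the pencil of the two $M\times M$ blocks in the first $M$ rows of $\mathbf W$. That step has to be read with this restriction on the rows, because the full column blocks of a unitary matrix are orthogonal.}

Let $\err$ be the largest error of the computed knots under the best labeling. The amplification factor is
\[
\amp\coloneqq\limsup_{\be\to\mathbf 0}\frac{\err}{\|\be\|}.
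\]
We write $\amp(S)$ if $S$ is prescribed. We write $\amp_{\rm gr}$ if $S$ is selected by AAA from the perturbed data, taking the worst resolution of ties.

\subsection{Conditioning of the Loewner matrices}

The relevant geometric quantity is
\[
\mu(S)\coloneqq\min_{s\in S}|\Pi_S'(s)|=\min_{s\in S}\prod_{s'\in S\setminus\{s\}}|s-s'|,
\]
which is familiar from bounds for inverse Vandermonde matrices \cite{Ga}. We have $cN^{1-j}\le\mu(S)\le C$. The two extremes occur for $j$ adjacent points and for well-separated points.

Let $P(x)\coloneqq\prod_{i}(x-z_i)$, and let $V$ be the span of the functions $(x-z_i)^{-1}$ on $\Gamma$. For a function $q$ that is finite at the knots, put
\[
R_q(x)\coloneqq\sum_{i=1}^M\frac{a_i\,q(z_i)}{x-z_i}.
\]
This is the sum of the principal parts of $qg$ at the knots.

\begin{lemma}\label{basic}
Let $\theta\in\mathcal K$ and $\#S=j\le M+1$, and let $\bw,q,d$ be related by $(\ref{q})$.
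\begin{enumerate}
\item[(a)] We have $\bL_S(g)\bw=R_q$ on $\Gamma$. Moreover, $\|R_q\|_\Gamma\asymp\|d\|$ if $j\le M$, and $\|R_q\|_\Gamma\asymp\dist(d,\C P)$ if $j=M+1$.
\item[(b)] We have $c\,\mu(S)\|\bw\|\le\|d\|\le C\|\bw\|$. If $j\le M$, then $\sigma_{\min}(\bL_S(g))\asymp\mu(S)$ and $\cond\bL_S(g)\asymp1/\mu(S)$.
\item[(c)] For $s\in S$ we have $\|(x-s)^{-1}\|_\Gamma\asymp\sqrt N$, and the orthogonal projection of $(x-s)^{-1}$ onto $V$ has norm at most $C$.
\item[(d)] We have $\|\bL_S(\eta)\|\le CN\|\be\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity in (a) follows from
\[
\frac{g(x)-g(s)}{x-s}=\sum_{i=1}^M\frac{a_i}{(x-z_i)(z_i-s)},
\]
which is the Cauchy factorization used in \cite{DPP,ZGA}. The Gram matrix of the functions $(x-z_i)^{-1}$ on $\Gamma$ converges, uniformly in $\theta$ and $S$, to their positive definite Gram matrix on $\T$. Since $|\Pi_S(z_i)|\asymp1$, we get $\|R_q\|_\Gamma\asymp\max_i|d(z_i)|$. This gives (a).

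The first claim in (b) follows from (\ref{q}). The choices $d=1$ and $d=\Pi_S/(x-s)$ show that both inequalities are sharp up to constants. Now apply (a).

The norm estimate in (c) holds because the grid spacing is of order $1/N$ and $\Gamma$ contains a point within $M+1$ grid steps of $s$. Further,
\[
\sum_{x\in X\setminus\{s\}}\frac1{x-s}=-\frac{2N-1}{2s},
\]
and each term is ${\mathcal O}(N)$. Hence $\frac1{2N}\sum_{x\in\Gamma}h(x)/(x-s)$ is bounded for every Lipschitz function $h$ on $\T$. Taking for $h$ the conjugates of the functions $(x-z_i)^{-1}$ proves the second claim. Finally, (d) follows from (c) and $\max|\eta|\le\sqrt{2N}\,\|\be\|$.
\end{proof}

\subsection{Amplification of noise}

\begin{theorem}\label{fixed}
Let $\theta\in\mathcal K$. For ESPIRA-I with a prescribed set $S$ of $M+1$ points, and for ESPIRA-II with a prescribed set $S$ of $M$ points,
\[
\amp(S)\asymp\frac{\sqrt N}{\mu(S)} .
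\]
\end{theorem}

\begin{proof}
1. Put $q_0\coloneqq P/\Pi_S$ and $w^0_s\coloneqq P(s)/\Pi_S'(s)$, so that $\|\bw^0\|\asymp1/\mu(S)$. Let $\mathcal P$ be the orthogonal projection onto $V$. We show that in both cases the knots are smooth functions of $\be$ near $\mathbf 0$, and that their first-order changes $\delta z_i$ satisfy
\begin{equation}\label{first}
\sum_{i=1}^M\frac{a_i\,q_0'(z_i)\,\delta z_i}{x-z_i}=\mathcal P\Big(q_0\,\eta-\sum_{s\in S}\frac{w^0_s\,\eta(s)}{x-s}\Big).
\end{equation}

For ESPIRA-I, the matrix $\bL_S(g)$ has range $V$ and kernel $\C\bw^0$. The smallest eigenvalue of $\bL_S(y)^*\bL_S(y)$ is therefore simple and of second order in $\be$. Differentiating the eigenvector equation gives
\[
\bL_S(g)\,\delta\bw=-\mathcal P\,\bL_S(\eta)\bw^0 .
\]

For ESPIRA-II we use $\bL_S(xy)=y\mathbf 1^T+\bL_S(y)\diag(s)_{s\in S}$. The eigenvalues of (\ref{pencil}) are thus those of $\diag(s)-\bw\mathbf 1^T$, where $\bw$ solves $\mathbf U^*(y+\bL_S(y)\bw)=\mathbf 0$. They are the zeros of $q(x)=1+\sum_sw_s/(x-s)$. For exact data, $y+\bL_S(y)\bw=R_q$ and $\mathbf U\mathbf U^*=\mathcal P$, so that $q=q_0$. The projection $\mathbf U\mathbf U^*$ depends smoothly on $\be$, and differentiation gives
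\[
\bL_S(g)\,\delta\bw=-\mathcal P\big(\eta+\bL_S(\eta)\bw^0\big).
\]
In both cases $\bL_S(g)\delta\bw=R_{\delta q}$ and $\delta q(z_i)=-q_0'(z_i)\delta z_i$. This proves (\ref{first}).

2. Since $|q_0'(z_i)|\asymp1$, the norm of the left side of (\ref{first}) is comparable to $\max_i|\delta z_i|$. The functions $(x-z_i)^{-1}$ are bounded on $\T$, so
\[
\|\mathcal P(q_0\eta)\|_\Gamma\le C\|q_0\|_\Gamma\|\eta\|_\Gamma\le C\sqrt N\,\|\be\|/\mu(S).
\]
By Lemma \ref{basic}(c), the second term in (\ref{first}) satisfies the same bound.

For the lower bound, choose $s\in S$ with $|\Pi_S'(s)|=\mu(S)$ and $x'\in\Gamma$ within $M+1$ grid steps of $s$. Then $|\Pi_S(x')|\le C\mu(S)/N$, so $|q_0(x')|\ge cN/\mu(S)$. Let $\eta$ be supported at $x'$, so that $|\eta(x')|=\sqrt{2N}\|\be\|$. The inner product of the right side of (\ref{first}) with $(x-z_1)^{-1}$ then has modulus at least $c\sqrt N\|\be\|/\mu(S)$.
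\end{proof}

\begin{remark}\label{esprit}
ESPRIT \cite[Algorithm 2]{DPP} with window length $L=N$ satisfies $\amp\le C$ on $\mathcal K$. This follows from the usual first-order analysis, compare \cite{HS}. Let $\mathbf v_i\coloneqq(z_i^k)_{k=0}^{N-1}$, multiplied by $z_i^{-N}$ if $|z_i|>1$. The two Hankel matrices are
\[
\mathbf H(n)=\sum_{i=1}^M\tilde\gamma_i\,z_i^n\,\mathbf v_i\mathbf v_i^T,\qquad n=0,1,\qquad|\tilde\gamma_i|\asymp1 .
\]
The vectors $\mathbf v_i$ have bounded $1$-norm and a uniformly positive definite Gram matrix. Hence the rows $\mathbf b_i^T$ of the pseudoinverse of $(\mathbf v_1,\ldots,\mathbf v_M)$ have bounded $1$-norm as well. ESPRIT compresses $\mathbf H(1)-z\mathbf H(0)$ to subspaces that depend smoothly on the data and equal the column and row spaces for exact data. The exact pencil at $z=z_i$ annihilates $\mathbf b_i$ from both sides, so the variation of these subspaces has no first-order effect. Therefore
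\[
\delta z_i=\tilde\gamma_i^{-1}\,\mathbf b_i^T\big(\delta\mathbf H(1)-z_i\,\delta\mathbf H(0)\big)\mathbf b_i={\mathcal O}\big(\max_k|e_k|\big).
\]
\end{remark}

\section{Upper Bounds for the Greedy Selection}

The next theorem rests on one observation: AAA never adds a point close to the support point of largest weight, and that point lies in a worst cluster. A cluster can therefore grow only while another cluster is at least as bad, up to constants.

\begin{theorem}\label{upper}
There are $c_0,c>0$ such that, for $\theta\in\mathcal K$ and $\|\be\|\le c_0N^{-\lceil M/2\rceil}$, every run of the AAA algorithm satisfies
\[
\mu(S_j)\ge c\,N^{1-\lceil j/2\rceil},\qquad j=1,\ldots,M+1.
\]
\end{theorem}

\begin{proof}
We have $\mu(S_1)=1$. Assume the bound for some $j\le M$, and write $S=S_j$ and $\mu=\mu(S)$. If $c_0$ is small, then Lemma \ref{basic} gives $N\|\be\|\le\mu$ and $\|\bL_S(\eta)\|\le\mu$. The constants below do not depend on $c_0$.

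1. Let $\bw$ be the unit vector computed by AAA. Then
\[
\|R_q\|_\Gamma\le\sigma_{\min}(\bL_S(g))+2\|\bL_S(\eta)\|\le C\mu ,
\]
and Lemma \ref{basic} yields $\|d\|\asymp\|R_q\|_\Gamma\asymp\mu$. Let $s^*\in S$ maximize $|w_s|$. From $|d(s^*)|=|w_{s^*}|\,|\Pi_S'(s^*)|$ we obtain
\begin{equation}\label{star}
|d(s^*)|\asymp\mu,\qquad|\Pi_S'(s^*)|\asymp\mu .
\end{equation}
In particular, $|d|\ge c\mu$ in a disk of fixed radius about $s^*$.

2. The numerator in (\ref{error}) equals $|R_q(x)\Pi_S(x)|$ up to a term of size at most $C\max|\eta|\le C\mu/\sqrt N$. Since $|R_q|\le C\mu$ on $\T$, the error in the disk about $s^*$ is at most $C|x-s^*|+C/\sqrt N$.

On the other hand, $\|R_q\|_\Gamma\ge c\mu$ implies that $|R_q|\ge c\mu$ on a fixed positive fraction of the grid. Among these points there is one at distance at least $c$ from $S$ with $d(x)\ne0$. Its error is at least $c$. Hence the new support point $x'$ satisfies $|x'-s^*|\ge\delta$ with a constant $\delta>0$.

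3. Let $S'=S\cup\{x'\}$ and $t\in S'$. We must show that $|\Pi_{S'}'(t)|\ge cN^{-\lfloor j/2\rfloor}$. If $|t-s^*|\le\delta/2$, then $t\in S$ and $|t-x'|\ge\delta/2$. Thus $|\Pi'_{S'}(t)|\ge c\mu$, which suffices.

Now let $|t-s^*|>\delta/2$. Let $n_1$ be the number of points of $S$ within distance $\delta/4$ of $s^*$, and let $n_2$ be the number of points of $S'\setminus\{t\}$ within distance $\delta/4$ of $t$. Then $n_1+n_2\le j$ and
\[
|\Pi_{S'}'(t)|\ge cN^{-n_2}.
\]
We also have $|\Pi_{S'}'(t)|\ge c\mu/N$. This is clear for $t\in S$. For $t=x'$, let $s$ be the point of $S$ nearest to $x'$ and use $|x'-s'|\ge|s-s'|/2$ for all $s'\in S$. By (\ref{star}) we have $\mu\ge cN^{1-n_1}$, so
\[
|\Pi_{S'}'(t)|\ge cN^{-n_1}.
\]
Since $\min(n_1,n_2)\le\lfloor j/2\rfloor$, the induction is complete.
\end{proof}

\begin{theorem}\label{guarantee}
Let $\theta\in\mathcal K$. Then ESPIRA-I $(J=M+1)$ and ESPIRA-II $(J=M)$ satisfy
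\[
\amp_{\rm gr}\le CN^{\lceil J/2\rceil-1/2},
\]
and for exact data $\cond\bL_{S_M}(g)\le CN^{\lceil M/2\rceil-1}$. Moreover, if $k=\lceil(M+1)/2\rceil$ and $\|\be\|\le cN^{-k}$, then ESPIRA-I satisfies $\err\le CN^k\|\be\|$.
\end{theorem}

\begin{proof}
For fixed $N$ there are only finitely many sets $S$. The first two bounds therefore follow from Theorems \ref{fixed} and \ref{upper} and Lemma \ref{basic}(b).

For the last bound let $S=S_{M+1}$. Since $\bL_S(g)$ has a kernel, the computed unit vector satisfies $\|R_q\|_\Gamma\le2\|\bL_S(\eta)\|\le CN\|\be\|$. Also $\|d\|\ge c\mu(S)\ge cN^{1-k}$. By Lemma \ref{basic}(a), the polynomial $d/\|d\|$ lies within $CN^k\|\be\|$ of a multiple of $P$. The claim follows because the zeros of $P$ are uniformly separated.
\end{proof}

\section{A Worst-Case Example}

Put $\varsigma_j\coloneqq(-1)^{j-1}$ and
\begin{equation}\label{path}
s_j\coloneqq\varsigma_j\,x_{\lceil j/2\rceil-1},\qquad j=1,\ldots,M+1 .
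\end{equation}
These are the grid points with indices $0,N,1,N+1,2,N+2,\ldots$, and $s_j\to\varsigma_j$ as $N\to\infty$. This section is devoted to the proof of the following theorem.

\begin{theorem}\label{example}
For every $M\ge2$ there are $\theta^*\in\Theta$ and $\theta_N\to\theta^*$ with the following property. For all large $N$, the AAA algorithm applied to the exact data of $\theta_N$ selects $s_1,\ldots,s_{M+1}$ in this order. In this run each maximum is attained at a single point, each smallest singular value is simple, and no polynomial $d$ vanishes on the grid.

Exactly $\lceil M/2\rceil$ knots of $\theta^*$ lie inside $\T$, and all knots can be taken in a prescribed neighborhood of $1$.
\end{theorem}

We will arrange that the approximant of step $j$ has a pole extremely close to $s_{j+1}$, for $j=2,\ldots,M$. As $N\to\infty$, this becomes a system of $M-1$ complex equations for $\theta$, which we solve in Section \ref{confluent}. The inner knots will serve the cluster at $1$, and the outer knots the cluster at $-1$. When the two groups are placed on very different scales, the system splits into two copies of a simpler problem. We solve that problem first.

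\subsection{A ladder system}

Let $\mathcal E_m$ be the manifold of all functions $u(t)=\sum_{i=1}^mc_i\ee^{\nu_it}$ with $c_i\ne0$ and distinct $\nu_i$ in the open left half-plane. Its tangent space at $u$ is $W\oplus tW$, where $W$ is the span of the $\ee^{\nu_it}$. We write
\[
\langle u,v\rangle\coloneqq\int_0^\infty u\bar v\,\mathrm dt,\qquad
\La u(\xi)\coloneqq\sum_i\frac{c_i}{\xi-\nu_i},\qquad
D^nu=u^{(n)}\coloneqq\sum_ic_i\nu_i^n\ee^{\nu_it}\quad(n\in\mathbb Z).
\]
Thus $\La$ is the Laplace transform. Let $\varphi(u)\coloneqq(\varphi_k(u))_{k=1}^m$, where $\varphi_k(u)\coloneqq\langle u^{(k)},u\rangle$. We need a function $u$ with $\varphi_2(u)=\ldots=\varphi_m(u)=0$.

For $\lambda\in(0,\infty)^m$ we consider
\begin{equation}\label{ladder}
\lambda_kU_k'=U_{k+1}-U_{k-1},\qquad U_k(0)=(-1)^{k-1},\qquad k=1,\ldots,m,
\end{equation}
where $U_0\coloneqq U_1$ and $U_{m+1}\coloneqq-U_m-2U_1$. This is a classical ladder system, related to the tridiagonal form of Schwarz \cite{Sch}, with an additional feedback term. For $u\coloneqq U_1$ we have $u(0)=1$, $u'(0)<0$ and $U_k=p_k(D)u$, where
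\[
p_0=p_1=1,\qquad p_{k+1}(\xi)=\lambda_k\,\xi\,p_k(\xi)+p_{k-1}(\xi).
\]
The polynomial $p_k$ has degree $k-1$ for $k\ge1$, and $p_k(0)=1$. With $\tau_k\coloneqq p_k'(0)$, the recursion gives
\begin{equation}\label{tau}
\tau_{k+1}-\tau_k=(-1)^{k-1}\Lambda_k,\qquad\Lambda_k\coloneqq\lambda_1-\lambda_2+\ldots+(-1)^{k-1}\lambda_k .
\end{equation}

\begin{lemma}\label{local}
For every $m\ge1$ there is a nonempty open set of vectors $\lambda$ for which the real function $u=U_1$ belongs to $\mathcal E_m$ and has the following properties.
\begin{enumerate}
\item[(a)] The functions $U_1',\ldots,U_m'$ are nonzero and pairwise orthogonal, $\varphi(u)=(-\frac12,0,\ldots,0)$, and $\La u(0)=\Lambda_m/4$.
\item[(b)] The map $\varphi:\mathcal E_m\to\C^m$ is a submersion at $u$.
\item[(c)] There is $c>0$ such that $F(\xi)\coloneqq\xi\,\La u(\xi)$ satisfies
\[
|F(\xi)-1|<2,\qquad|F(\xi)+1|^2\le4-\frac c{1+|\xi|^2},\qquad\xi\in\ii\R .
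\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$ we have $u=\ee^{-4t/\lambda_1}$, and all claims are checked directly. Let $m\ge2$.

1. \emph{Choice of $\lambda$.} Take $\lambda_1=1$ and $\lambda_2=4$. The functions $Z_k\coloneqq\xi\La U_k-(-1)^{k-1}$ satisfy
\begin{gather*}
Z_1=F-1,\qquad Z_2=(\xi+1)Z_1+2,\qquad Z_{m+1}+Z_m=-2F,\\
Z_{k+1}=\lambda_k\xi Z_k+Z_{k-1},\qquad k=2,\ldots,m .
\end{gather*}
The recursion for $k\ge3$ gives $Z_{m+1}+Z_m=\alpha Z_3+\beta Z_2$ with polynomials $\alpha,\beta$ such that $\alpha(0)=\beta(0)=1$ and $\deg\beta\le\deg\alpha=m-2$. Elimination yields $\La u=Y/Q$, where
\[
Q\coloneqq(4\xi\alpha+\beta)(\xi+1)+\alpha+2,\qquad\xi\,Y\coloneqq(4\xi\alpha+\beta)(\xi-1)+\alpha .
\]
The same elimination without initial values shows that the eigenvalues of (\ref{ladder}) are the zeros of $Q$.

We use the Routh--Stieltjes criterion \cite{Wa}. If all zeros of a real polynomial of degree $n$ have negative real part, then the sum of its terms of degrees $n,n-2,\ldots$, divided by the sum of the remaining terms, is a continued fraction $c_1\xi+1/(c_2\xi+\ldots+1/(c_n\xi))$ with all $c_i>0$. For $\alpha$, this continued fraction has the coefficients $\lambda_m,\ldots,\lambda_3$. Hence we can choose positive $\lambda_3,\ldots,\lambda_m$, proportional to a parameter $\epsilon>0$, such that
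\[
\alpha(\xi)=\alpha_0(\epsilon\xi),\qquad\beta(\xi)=\beta_0(\epsilon\xi),\qquad\alpha_0(\xi)\coloneqq\prod_{n=1}^{m-2}\Big(1+\frac\xi n\Big),
\]
with a fixed polynomial $\beta_0$. For $m=2$ we simply have $\alpha=\beta=1$.

As $\epsilon\to0$, we have $Q\to4\xi^2+5\xi+4$ and $Y\to4\xi-3$, while $\epsilon^2Q(\xi/\epsilon)\to4\xi^2\alpha_0(\xi)$ and $\epsilon Y(\xi/\epsilon)\to4\xi\alpha_0(\xi)$. These limits locate all zeros of $Q$ and $Y$. Writing $Q=\sum_kQ_k\xi^k$, we find for small $\epsilon$ that
\begin{itemize}
\item $Q$ has $m$ simple zeros, all in the open left half-plane, and $Q_1^2\ne2Q_0Q_2$;
\item the zero set of $Y$ is disjoint from its mirror image in $\ii\R$.
\end{itemize}

2. \emph{Property (c).} We have
\[
H\coloneqq\frac2{1-F}=\xi+1+\frac{\alpha+1-\xi}{4\xi\alpha+\beta+1}.
\]
On $\ii\R$ we have $|\alpha|\ge1$, and $\beta/\alpha$ is bounded uniformly in $\epsilon$. Hence there is $\xi_0\ge2$, independent of $\epsilon$, such that the last fraction has modulus at most $1/3$ for $|\xi|\ge\xi_0$. For $|\xi|\le\xi_0$ it converges uniformly to $-\frac14+\frac5{8\xi+4}$. The corresponding limit of $H$ has real part at least $3/4$. It has modulus greater than $1$, since for $\xi=\ii t$
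\[
|4\xi^2+5\xi+4|^2-|4\xi+2|^2=16t^4-23t^2+12>0 .
\]
Thus $\mathrm{Re}\,H\ge2/3$ and $|H|>1$ on $\ii\R$ for small $\epsilon$. Now (c) follows from
\[
|F-1|=\frac2{|H|},\qquad4-|F+1|^2=\frac{4(2\,\mathrm{Re}\,H-1)}{|H|^2}.
\]

We fix such an $\epsilon$. The two listed properties of the denominator and numerator of $\La u$ persist under small changes of $\lambda$. So does (c): as $F$ is real and $F(\infty)=1$, the function $(1+|\xi|^2)(4-|F+1|^2)$ is jointly continuous in $\lambda$ and $\xi\in\ii\R\cup\{\infty\}$. This defines the open set.

3. \emph{Property (a).} Write (\ref{ladder}) as $\mathbf DU'=\mathbf BU$ with $\mathbf D=\diag(\lambda_k)$, and let $\mathbf b\coloneqq(1,0,\ldots,0,1)^T$. Then $\mathbf B+\mathbf B^T=-2\mathbf b\mathbf b^T$ and $\mathbf DU'(0)=-2\mathbf b$. Since the system is stable, the Gram matrix $\mathbf G$ of the $U_k'$ is the unique solution of
\[
\mathbf D^{-1}\mathbf B\,\mathbf G+\mathbf G\,\mathbf B^T\mathbf D^{-1}=-U'(0)U'(0)^T .
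\]
The matrix $\mathbf G=2\mathbf D^{-1}$ solves this equation. So the functions $U_k'=p_k(D)u'$ are orthogonal and nonzero, which also shows that $u\in\mathcal E_m$.

Summing the equations (\ref{ladder}) gives $\sum_k\lambda_kU_k'=-4u$. Therefore $\langle p_k(D)u',u\rangle=-\frac12$ for $k=1,\ldots,m$. Since $p_k(0)=1$ and $\deg p_k=k-1$, this means that $\varphi(u)=(-\frac12,0,\ldots,0)$. Integrating the same identity gives $\La u(0)=\Lambda_m/4$.

4. \emph{Property (b).} For $w\in W$ put $h(t)\coloneqq\langle w(\cdot+t),u\rangle+\langle u(\cdot+t),w\rangle$, $t\ge0$. Then $h\in W$, the value $h(0)$ is real, and $\mathrm d\varphi_k(w)=h^{(k)}(0)$. From $Q(D)h=0$ we see that $\mathrm d\varphi(W)$ lies in the real hyperplane
\begin{equation}\label{hyper}
\Big\{(\delta_k)\in\C^m:\ \mathrm{Im}\sum_{k=1}^mQ_k\delta_k=0\Big\}.
\end{equation}
If $\mathrm d\varphi(w)=0$, then $h=0$. The extension of $h$ by $h(-t)=\overline{h(t)}$ has the Fourier transform $2\,\mathrm{Re}(\La w\,\overline{\La u})$, so $\La w/\La u$ is imaginary on $\ii\R$. Its poles are then symmetric about $\ii\R$. They are also zeros of $Y$, so there are none, and $w\in\ii\R\,u$. Thus $\mathrm d\varphi(W)$ has real dimension $2m-1$ and equals (\ref{hyper}).

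Finally, the tangent vector $w=\ii tu$ gives $\mathrm d\varphi_k(w)=\ii k\langle u^{(k-1)},u\rangle$. From $Q(D)u=0$ and (a) we get $Q_0\langle u,u\rangle=Q_1/2$. Hence
\[
\sum_{k=1}^mQ_k\,\mathrm d\varphi_k(w)=\ii\,\frac{Q_1^2-2Q_0Q_2}{2Q_0}\ne0 ,
\]
so $\mathrm d\varphi(w)$ is not in (\ref{hyper}), and $\mathrm d\varphi$ is onto.
\end{proof}

\subsection{The confluent problem}\label{confluent}

For $2\le j\le M$ let $\Pi_j(x)\coloneqq(x-1)^{\lceil j/2\rceil}(x+1)^{\lfloor j/2\rfloor}$. We equip the polynomials of degree less than $j$ with the norm
\begin{equation}\label{norm}
d\mapsto\|R_{d/\Pi_j}\|_\T,\qquad\|h\|_\T^2\coloneqq\frac1{2\pi}\int_\T|h|^2\,|\mathrm dx|,
\end{equation}
and denote the reproducing kernel of this space by $K_j$. It depends analytically on $\theta$. Further, let
\begin{gather*}
\mathcal Z\coloneqq\{\theta\in\Theta:\ K_j(1,-1)=0\text{ for }j=2,\ldots,M\},\\
\Delta(\theta)\coloneqq\frac{\mathrm d}{\mathrm dt}\Big(|g(\ee^{\ii t})|^2,\ |g(-\ee^{\ii t})-g(1)|^2\Big)\Big|_{t=0}\in\R^2 .
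\end{gather*}
The equations of $\mathcal Z$ will control the steps $j\ge2$, and $\Delta$ will control the first two support points.

\begin{lemma}\label{limit}
There is $\theta^*\in\mathcal Z$, with knots located as in Theorem $\ref{example}$, such that:
\begin{enumerate}
\item[(i)] $\Delta(\theta^*)=0$, and $\theta\mapsto\big((K_j(1,-1))_{j=2}^M,\Delta\big)$ is a submersion at $\theta^*$.
\item[(ii)] On $\T$, the function $|g|$ is maximal only at $1$, and $|g-g(1)|$ is maximal only at $-1$. Both maxima have negative second derivative.
\item[(iii)] $K_j(-1,-1)>K_j(1,1)$ for even $j$.
\item[(iv)] Let $2\le j\le M$, $d_j\coloneqq K_j(\cdot,\varsigma_j)$ and $x^*\in\T$. Neither $R_{d_j/\Pi_j}(\varsigma_{j+1})$ nor the value at $x^*$ of the polynomial $d_j(x)/(x-\varsigma_{j+1})$ vanishes identically on a neighborhood of $\theta^*$ in $\mathcal Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
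1. \emph{The ansatz.} Let $m\coloneqq\lceil M/2\rceil$ and $\tilde m\coloneqq\lfloor M/2\rfloor$. Take $u_0\in\mathcal E_m$ and $v_0\in\mathcal E_{\tilde m}$ from Lemma \ref{local}. The quantities $U_k,p_k,\tau_k,\Lambda_k$ belong to $u_0$, and those of $v_0$ carry a tilde. Since $\lambda$ and $\tilde\lambda$ range over open sets, we may assume that
\begin{equation}\label{generic}
\Lambda_k\tilde\Lambda_{\tilde m}\ne\tilde\Lambda_l\Lambda_m,\qquad1\le k<m,\quad1\le l<\tilde m .
\end{equation}
For large $\rho>0$, small $\kappa>0$ and $(u,v)$ near $(u_0,v_0)$ we define
\begin{gather*}
\xi\coloneqq\frac\kappa\rho\,\frac{x+1}{x-1},\qquad\zeta\coloneqq-\rho\,\frac{x-1}{x+1},\qquad F(\xi)\coloneqq\xi\La u(\xi),\qquad G(\zeta)\coloneqq\zeta\La v(\zeta),\\
g(x)\coloneqq F(\xi)-G(\zeta)-F(\kappa/\rho)+G(-\rho).
\end{gather*}
Note that $\xi\zeta=-\kappa$ and that both variables map $\T$ to $\ii\R\cup\{\infty\}$. The function $g$ vanishes at infinity. It has $m$ simple poles inside $\T$, coming from $F$, and $\tilde m$ simple poles outside $\T$, coming from $G$. All of them are close to $1$ if $\rho$ is large and $\kappa<1$. So $g$ corresponds to a parameter in $\Theta$ that depends smoothly on $(u,v)$.

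2. \emph{The Gram matrices.} For decaying exponential sums $\phi,\psi$ let
\[
\mathcal J(\phi,\psi)(x)\coloneqq\sqrt{\kappa/\rho}\ \frac{\La\phi(\xi)}{x-1}+\sqrt\rho\ \frac{\La\psi(\zeta)}{x+1}.
\]
Both terms vanish at infinity. The first has poles only inside $\T$ and the second only outside, so they are orthogonal on $\T$. A change of variables and Plancherel's theorem give
\[
2\,\|\mathcal J(\phi,\psi)\|_\T^2=\langle\phi,\phi\rangle+\langle\psi,\psi\rangle .
\]
The functions
\[
q_k\coloneqq\sqrt{\kappa/\rho}\ \frac{p_k(\xi)}{x-1},\quad1\le k\le\lceil j/2\rceil,\qquad
\tilde q_l\coloneqq-\sqrt\rho\ \frac{\tilde p_l(\zeta)}{x+1},\quad1\le l\le\lfloor j/2\rfloor,
\]
have poles of exact order $k$ at $1$ and $l$ at $-1$, respectively. They form a basis of the space of all $d/\Pi_j$. Comparing residues at the knots, we find
\begin{align*}
R_{q_k}&=\mathcal J\big(p_k(D)u',\ \sqrt\kappa\,p_k(-\kappa D^{-1})v\big),\\
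R_{\tilde q_l}&=\mathcal J\big(-\sqrt\kappa\,\tilde p_l(-\kappa D^{-1})u,\ \tilde p_l(D)v'\big).
\end{align*}
Hence twice the Gram matrix of this basis has the form
\begin{gather}
\mathbf G_j=\begin{pmatrix}\mathbf A&\sqrt\kappa\,\mathbf T\\ \sqrt\kappa\,\mathbf T^*&\tilde{\mathbf A}\end{pmatrix},\notag\\
T_{kl}=\langle p_k(-\kappa D^{-1})v,\ \tilde p_l(D)v'\rangle-\langle p_k(D)u',\ \tilde p_l(-\kappa D^{-1})u\rangle.\label{T}
\end{gather}
The blocks $\mathbf A,\tilde{\mathbf A},\mathbf T$ do not depend on $\rho$. They are analytic in $(\kappa,u,v)$ near the base point $(0,u_0,v_0)$. By Lemma \ref{local}(a), at the base point $\mathbf A$ and $\tilde{\mathbf A}$ are positive diagonal matrices and $\mathbf T=\mathbf 0$. The upper right block of $\mathbf G_j^{-1}$ is
\[
-\sqrt\kappa\,\mathbf C^{(j)},\qquad\mathbf C^{(j)}\coloneqq\mathbf A^{-1}\mathbf T\,(\tilde{\mathbf A}-\kappa\mathbf T^*\mathbf A^{-1}\mathbf T)^{-1}.
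\]
Each entry $C^{(j)}_{kl}$ vanishes at the base point, and its differential there is a positive multiple of $\mathrm dT_{kl}$.

We call the pairs $(k,l)=(\lceil j/2\rceil,\lfloor j/2\rfloor)$, $j=2,\ldots,M$, the \emph{staircase}. For such a pair, $d(1)$ is a fixed nonzero multiple of $\kappa^{k-1/2}$ times the coefficient of $q_k$ in $d/\Pi_j$. Likewise, $d(-1)$ is a fixed nonzero multiple of the coefficient of $\tilde q_l$. Up to conjugation and nonzero factors, the coefficient vectors of $K_j(\cdot,1)$ and $K_j(\cdot,-1)$ are therefore the columns of $\mathbf G_j^{-1}$ belonging to $q_k$ and $\tilde q_l$, and $K_j(1,-1)$ is $c_j\coloneqq C^{(j)}_{kl}$. As $\kappa\to0$, we have $K_j(1,1)={\mathcal O}(\kappa^{2k-1})$, while $K_j(-1,-1)$ is bounded away from zero. So (iii) holds near the base point.

3. \emph{Solving the equations.} Expansion at $x=1$ and at $x=-1$ gives
\[
g=g(1)+\frac{u'(0)+\kappa\La v(0)}\xi+{\mathcal O}(\xi^{-2}),\qquad
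g=g(-1)-\frac{v'(0)+\kappa\La u(0)}\zeta+{\mathcal O}(\zeta^{-2}),
\]
where $g(1)=u(0)-F(\kappa/\rho)+G(-\rho)$ and $g(1)-g(-1)=u(0)+v(0)$. Let $F_0,G_0$ belong to $u_0,v_0$. Since $v_0'(0)<0$, we have $\gamma\coloneqq G_0(-\rho)>1$ for large $\rho$. Near the base point, the two components of $\Delta$ are therefore nonvanishing multiples of
\[
A_1\coloneqq\arg\frac{-g(1)}{u'(0)+\kappa\La v(0)},\qquad A_2\coloneqq\arg\frac{-u(0)-v(0)}{v'(0)+\kappa\La u(0)}.
\]
Both functions are smooth near the base point and vanish there.

We claim that $(c_2,\ldots,c_M,A_1,A_2)$ is a submersion in $(u,v)$ at the base point, for all but finitely many $\rho$. For $\kappa=0$ we have
\begin{equation}\label{Tzero}
T_{kl}=\langle v,\tilde p_l(D)v'\rangle-\langle p_k(D)u',u\rangle .
\end{equation}
Taking successive differences along the staircase, we see that these $M-1$ numbers are an invertible real-linear image of
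\[
\overline{\varphi_1(v)}-\varphi_1(u),\qquad\varphi_2(u),\ldots,\varphi_m(u),\qquad\varphi_2(v),\ldots,\varphi_{\tilde m}(v).
\]
So $(c_2,\ldots,c_M)$ is a submersion by Lemma \ref{local}(b). It remains to find two vectors in the kernel of its differential on which $(\mathrm dA_1,\mathrm dA_2)$ takes independent values.

The first vector is $(\ii u_0,0)$. It gives the value $(-\frac\gamma{1+\gamma},\frac12)$. For the second, note that $\mathrm d\varphi$ is onto and commutes with conjugation. Hence there are real tangent vectors $u_1,v_1$ with
\[
\mathrm d\varphi(\ii u_1)=(-\ii,0,\ldots,0),\qquad\mathrm d\varphi(\ii v_1)=(\ii,0,\ldots,0).
\]
After subtracting real multiples of $u_0$ and $v_0$, we have $u_1(0)=v_1(0)=0$. The vector $(\ii u_1,\ii v_1)$ gives the value
\[
\Big(\frac{G_1(-\rho)}{1+\gamma}-\frac{u_1'(0)}{u_0'(0)},\ -\frac{v_1'(0)}{v_0'(0)}\Big),\qquad G_1(\zeta)\coloneqq\zeta\La v_1(\zeta).
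\]
If the two values were dependent for infinitely many $\rho$, then $G_1$ would be a linear combination of $1$ and $G_0$. But $G_1(0)=G_1(\infty)=0$, whereas $G_0(0)=0$ and $G_0(\infty)=1$. This would force $v_1=0$, which is impossible. The claim follows.

We fix an admissible large $\rho$. The implicit function theorem gives a smooth curve $(u_\kappa,v_\kappa)$ through $(u_0,v_0)$ on which all $c_j$, $A_1$ and $A_2$ vanish. We let $\theta^*$ be the parameter belonging to a sufficiently small $\kappa>0$ on this curve. Then $\theta^*\in\mathcal Z$, and (i) and (iii) hold.

4. \emph{Property (ii).} As $\kappa\to0$ along the curve, we have uniformly on $\T$
\[
g=\gamma+F_0(\xi)+o(1)\quad\text{if }|\xi|\ge\sqrt\kappa,\qquad g=\gamma-G_0(\zeta)+o(1)\quad\text{if }|\zeta|\ge\sqrt\kappa .
\]
These two arcs cover $\T$. For $|\xi|\ge1$ the first relation may be differentiated twice with respect to $1/\xi$, and for $|\zeta|\ge1$ the second with respect to $1/\zeta$.

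By Lemma \ref{local}(c) and $|\gamma+F_0|\le\gamma-1+|F_0+1|$, the function $|\gamma+F_0|$ has the unique and nondegenerate maximum $\gamma+1$ at $\xi=\infty$. Moreover, $\sup|\gamma-G_0|\le\gamma-1+\sup|G_0-1|<\gamma+1$. For small $\kappa$, the function $|g|$ therefore has exactly one critical point in a fixed neighborhood of $1/\xi=0$, and this point is its unique and nondegenerate maximum. Since $A_1=0$, it is $x=1$.

For $g-g(1)$ the two limits are $F_0-1$ and $-(G_0+1)$. The same argument with $A_2=0$ shows that the maximum is at $x=-1$.

5. \emph{The zero of $d_j$ at $\varsigma_{j+1}$ is simple.} For $j=2$ the polynomial $d_2\ne0$ has degree at most one. For $j=3$, the function $d_3/\Pi_3$ is a multiple of $q_2+{\mathcal O}(\kappa)q_1$. It does not vanish at $-1$, because $p_2(0)=1$.

For $j=2l+1\ge5$ we need the coefficient of $\tilde q_{l-1}$ to be nonzero, that is, $C^{(j)}_{l+1,l-1}\ne0$. For $j=2k\ge4$ we need $C^{(j)}_{k-1,k}\ne0$. Let $\dot T_{kl}$ be the derivative of $T_{kl}$ along the curve at $\kappa=0$. By step 2, it vanishes on the staircase, and it suffices to show that $\dot T_{l+1,l-1}$ and $\dot T_{k-1,k}$ do not vanish.

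Write $\equiv$ for equality up to the sum of a function of $k$ and a function of $l$. By (\ref{Tzero}), the variation of $(u,v)$ contributes only such a sum. So (\ref{T}) gives
\[
\dot T_{kl}\equiv\tilde\tau_l\,\langle U_k',u_0^{(-1)}\rangle-\tau_k\,\langle v_0^{(-1)},\tilde U_l'\rangle .
\]
Integration by parts, the identity $u_0^{(-1)}(0)=-\La u_0(0)$ and Lemma \ref{local}(a) yield
\[
\langle U_k',u_0^{(-1)}\rangle=(-1)^{k-1}\frac{\Lambda_m}4-\langle u_0,u_0\rangle+\frac{\tau_k}2,
\]
and similarly for $v_0$. Therefore $4\dot T_{kl}\equiv(-1)^{k-1}\Lambda_m\tilde\tau_l-(-1)^{l-1}\tilde\Lambda_{\tilde m}\tau_k$. With (\ref{tau}) we obtain
\[
\dot T_{k+1,l+1}-\dot T_{k+1,l}-\dot T_{k,l+1}+\dot T_{kl}=\frac{(-1)^{k+l}}2\big(\Lambda_k\tilde\Lambda_{\tilde m}-\tilde\Lambda_l\Lambda_m\big),
\]
which is nonzero by (\ref{generic}). Each of the pairs $(l+1,l-1)$ and $(k-1,k)$ is a corner of a unit square whose other three corners lie on the staircase. Hence $\dot T$ is nonzero at these pairs.

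6. \emph{Property (iv).} Let $(k,l)=(\lceil j/2\rceil,\lfloor j/2\rfloor)$. For odd $j$, the function $R_{d_j/\Pi_j}$ is a nonzero multiple of $\mathcal J(\phi,\psi)$, where $\phi\to U_k'$ as $\kappa\to0$. At $x=-1$ its first term is a nonzero multiple of $\La\phi(0)$, which tends to $-U_k(0)\ne0$. For even $j$, the second term is nonzero at $x=1$ for the same reason.

Now multiply the amplitudes $a_i$ of the inner knots by $\ee^{\ii t}$. This does not change the norm (\ref{norm}), so we stay in $\mathcal Z$ and $d_j$ is unchanged. The value $R_{d_j/\Pi_j}(\varsigma_{j+1})$ becomes $\ee^{\ii t}b_1+b_2$ with $(b_1,b_2)\ne(0,0)$. This proves the first claim in (iv).

For $x^*=\pm1$ the second claim follows from step 5 and $K_j(\varsigma_j,\varsigma_j)>0$. For any other $x^*$ we vary $\rho$ and keep $\kappa,u,v$ fixed. The matrices $\mathbf G_j$ do not change, so we again stay in $\mathcal Z$, and $(x-1)d_j/\Pi_j$ remains a nonzero multiple of one fixed Laurent polynomial in $\zeta$. This Laurent polynomial has finitely many zeros, while $\zeta(x^*)$ varies with $\rho$.
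\end{proof}

\subsection{Return to the grid}

\begin{proof}[Proof of Theorem \ref{example}]
Let $\theta^*$ be as in Lemma \ref{limit}, and let $S_j\coloneqq\{s_1,\ldots,s_j\}$ with the points (\ref{path}).

1. Let $2\le j\le M$. With the support set $S_j$, AAA computes a polynomial $d$ that maximizes
\begin{equation}\label{quot}
N^{2-2\lceil j/2\rceil}\,\|\bw\|^2\ \big/\ \|\bL_{S_j}(g)\bw\|_\Gamma^2 .
\end{equation}
We regard numerator and denominator as Hermitian forms in $d$. The numerator does not depend on $\theta$. By (\ref{q}), it converges to a positive multiple of $|d(1)|^2$ for odd $j$, and of $|d(1)|^2+|d(-1)|^2$ for even $j$. The denominator is analytic in $\theta$. It is a Riemann sum with $j$ terms omitted, and it converges to $\|R_{d/\Pi_j}\|_\T^2$ in $C^1$ with respect to $\theta$ near $\theta^*$.

For odd $j$, the limit problem has a simple largest eigenvalue with eigenvector $K_j(\cdot,1)$. For even $j$, its nonzero eigenvalues are those of the $2\times2$ matrix $(K_j(\pm1,\pm1))$. By (iii), the largest eigenvalue $\nu$ is simple near $\theta^*$ and exceeds $K_j(1,1)$. Its eigenvector with $d(-1)=1$ satisfies
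\[
\nu\,d=K_j(\cdot,-1)+d(1)K_j(\cdot,1),\qquad\text{hence}\qquad d(1)=\frac{K_j(1,-1)}{\nu-K_j(1,1)}.
\]
Consequently, for large $N$ and $\theta$ in a fixed neighborhood of $\theta^*$, the largest eigenvalue of (\ref{quot}) is simple. Its eigenvector $d_j^N$, normalized by $d_j^N(\varsigma_j)=1$, is analytic in $\theta$ and converges in $C^1$. The maps
\[
\Phi_N(\theta)\coloneqq\big(d_j^N(s_{j+1})\big)_{j=2}^M
\]
converge in $C^1$ to a map $\Phi$ whose components are the $K_j(1,-1)$, up to conjugation and nonvanishing factors. On $\mathcal Z$, the limit of $d_j^N$ is a multiple of $K_j(\cdot,\varsigma_j)$.

2. By (i) and the implicit function theorem, the zero sets of $\Phi_N$ and $\Phi$ near $\theta^*$ have analytic parametrizations $\Psi_N$ and $\Psi$ over a fixed ball $\Omega\subset\R^{2M+2}$ about $0$. Here $\Psi(0)=\theta^*$ and $\Psi_N\to\Psi$ in $C^1$. Again by (i), $\Delta\circ\Psi$ is a submersion at $0$. So there are $\omega_N\to0$ with $\Delta(\Psi_N(\omega_N))=0$.

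For the parameter $\Psi_N(\omega_N)$ and large $N$, property (ii) shows that $1$ and $-1$ are the only maximizers of $|g|$ and $|g-g(1)|$ on $\T$. Since the grid is finite, AAA selects $s_1=1$ and $s_2=-1$ without ties throughout a neighborhood of this parameter. The neighborhood may depend on $N$.

3. On $\Omega$ we consider, through $\Psi_N$, the finitely many analytic functions
\begin{equation}\label{nondeg}
R_{d_j^N/\Pi_{S_j}}(s_{j+1})\qquad\text{and}\qquad\frac{d_j^N(x)}{x-s_{j+1}}\Big|_{x=x_\ell},\qquad2\le j\le M,\quad0\le\ell<2N .
\end{equation}
For large $N$ none of them vanishes identically. Otherwise we could pass to a subsequence on which $j$ is fixed and $x_\ell$ converges, and the limit would contradict (iv). Their zero sets are therefore nowhere dense. We choose a point within distance $1/N$ of $\omega_N$ at which none of them vanishes, and so close that the conclusion of step 2 holds.

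For the resulting parameter, $s_{j+1}$ is the only zero of $d_j^N$ on the grid, and the numerator of (\ref{error}) is nonzero there. Since $\Phi_N$ is a submersion, there are arbitrarily close parameters for which all components of $\Phi_N$ are nonzero. As these parameters approach the chosen one, the error at $s_{j+1}$ tends to infinity, while all other errors of step $j$ stay bounded. A sufficiently close parameter is the required $\theta_N$.
\end{proof}

\section{Sharpness of the Bounds}

\begin{theorem}\label{sharp}
Let $M\ge2$, and let $\mathcal K\subset\Theta$ be a compact neighborhood of $\theta^*$. Then ESPIRA-I $(J=M+1)$ and ESPIRA-II $(J=M)$ satisfy
\[
\sup_{\theta\in\mathcal K}\amp_{\rm gr}\asymp N^{\lceil J/2\rceil-1/2}.
\]
The sets $S_M$ selected from exact data satisfy
\[
\sup_{\theta\in\mathcal K}\cond\bL_{S_M}(g)\asymp N^{\lceil M/2\rceil-1}.
\]
\end{theorem}

\begin{proof}
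The upper bounds are given in Theorem \ref{guarantee}. The run in Theorem \ref{example} has no ties, no multiple smallest singular values and no vanishing denominators. Hence AAA selects the same points for all data near the exact data of $\theta_N$. These points satisfy $\mu(S_j)\asymp N^{1-\lceil j/2\rceil}$, and the lower bounds follow from Theorem \ref{fixed} and Lemma \ref{basic}(b).
\end{proof}

The amplification factor describes infinitesimal noise. For odd $M$ we can also locate the noise level at which ESPIRA-I breaks down.

\begin{theorem}\label{threshold}
Let $M\ge3$ be odd and $k\coloneqq(M+1)/2$.
\begin{enumerate}
\item[(a)] If $\|\be\|=o(N^{-k})$, then the error of ESPIRA-I tends to zero, uniformly on every compact set $\mathcal K\subset\Theta$.
\item[(b)] Let $t_N\to\infty$ and $t_N=o(\sqrt N)$. There are $\theta_N\to\theta^*$ and noise vectors with $\|\be\|=t_NN^{-k}$ such that one of the knots computed by ESPIRA-I tends to $-1$. In particular, the error does not tend to zero.
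\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Theorem \ref{guarantee}. For (b), let $s\coloneqq s_{M+1}$, which is the $k$-th point of the cluster at $-1$. Let $\eta$ be supported at $s$ with $|\eta(s)|=\sqrt{2N}\,t_NN^{-k}$. We take $\eta(s)$ to be a positive multiple of $g^*(1)-g^*(-1)$, where $g^*$ belongs to $\theta^*$.

1. The proof of Theorem \ref{example} applies to the data $g+\eta$. Indeed, for $j\le M$ the noise changes only the entry of $\bL_{S_j}\bw$ at $s$. The change is $\eta(s)d(s)/\Pi_{S_j}(s)$, which is independent of $\theta$ and has modulus at most $Ct_NN^{-1/2}\|d\|=o(\|d\|)$. So the limits of the forms (\ref{quot}) and of the residuals in (\ref{nondeg}) are unchanged.

The first two selections are not affected either. We have $|g(s)+\eta(s)|\to|g^*(-1)|<|g^*(1)|$, and the phase of $\eta(s)$ ensures that $|g(s)+\eta(s)-g(1)|<|g(s)-g(1)|$ for large $N$. We thus obtain $\theta_N\to\theta^*$ such that AAA selects $s_1,\ldots,s_{M+1}$ from the perturbed data.

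2. The first $M$ columns of $\bL_{S_{M+1}}(g+\eta)$ contain no noise. Its smallest singular value is therefore at most $C\mu(S_M)\le CN^{1-k}$. For the computed unit vector $\bw$ this means
\[
\Big\|R_q-\frac{\eta(s)\,w_s}{x-s}\Big\|_\Gamma\le CN^{1-k}.
\]
By Lemma \ref{basic}(c), the function $(x-s)^{-1}$ has distance at least $c\sqrt N$ from $V$. Since $R_q\in V$, we get $|w_s|\le C/t_N$, and so $|d(s)|\le CN^{1-k}/t_N$. On the other hand, $\|d\|\ge c\mu(S_{M+1})\ge cN^{1-k}$. Every limit point of $d/\|d\|$ is thus a nonzero polynomial that vanishes at $-1$. By Hurwitz's theorem, a zero of $d$ tends to $-1$.
\end{proof}

\begin{remark}
1. The parameters $\theta_N$ are tuned to the grid. The bad selection persists on an open set of data, but we do not estimate the size of this set. The results therefore do not conflict with the favorable experiments in \cite{DPP}.

2. The construction uses knots on both sides of $\T$, a configuration that also occurs in \cite[Example 6.3]{DPP}. The upper bounds hold in particular if all knots lie inside $\T$, but we do not claim that they are sharp in that case.
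\end{remark}

\section{Conclusions}

For a fixed number of terms and knots off the unit circle, we have determined the worst-case stability of both ESPIRA algorithms up to constants. The greedy selection is provably better than an arbitrary one, since it reduces the amplification factor from order $N^{J-1/2}$ to order $N^{\lceil J/2\rceil-1/2}$. This guarantee cannot be improved. In particular, no bound of the form $C(M,\mathcal K)N^p$ with $p$ independent of $M$ holds for ESPIRA, whereas ESPRIT admits such a bound with $p=0$.

The dependence of the exponent on $M$ is caused by the selection rule. By Theorem \ref{fixed}, any rule that keeps the support points a fixed distance apart has an amplification factor ${\mathcal O}(\sqrt N)$ on the same class. The sharp exponent for purely decaying sums, and the dependence of the constants on $M$ and on the distance of the knots from the circle, are not determined here.

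\end{document}
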